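# Certifying the Winner without a Freshness Gate

Claude

*Autonomous unpublished manuscript*

**Near ties measure the winner's curse on acyclic networks with Gaussian readings**

## Abstract

A planner that reads every edge once and takes the route that looks shortest underestimates that route's cost, often in proportion to its number of edges $L$. Attri's CERT planner removes this winner's curse by reading the route again. We show that the curse can be measured from the readings that caused it.

Assume a directed acyclic graph with $m$ edges, arbitrary costs, and one independent Gaussian reading per edge, with known common variance $\sigma^2$. We construct a confidence interval for the true cost of the empirically shortest route, with no new readings and no randomization of the choice. Up to powers of $\log m$, its margin at fixed confidence is at most $\sigma L^{4/5}$ on every such graph. It falls to $\sigma\sqrt L$ on complete layered graphs whose costs differ by $O(\sigma)$, which is optimal up to logarithms.

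Two lower bounds limit further progress. On some acyclic graphs, a margin $C\sigma\sqrt L$ with constant $C$ requires $\Omega_C(L)$ new readings. With side constraints on the route, the margin without new readings can be forced up to order $\sigma L^{2/3}$.

## 1 Introduction

The sum-aware certificate of CERT [2, T4] bounds the cost of a fixed route with a margin of order $\sqrt L$. It does not apply to a route chosen by an optimizer, because the optimizer prefers edges whose readings happen to be low. CERT therefore uses it only behind a *freshness gate*: every edge of the route must be observed again after the choice. Until then, the planner falls back on a margin linear in $L$.

How much of the gain needs the gate? On a layered graph with equal costs, the chosen route looks cheaper than it is by at least order $\sigma L$. No narrow interval around its reading can cover its true cost. The bias has to be estimated, although it depends on $m$ unknown costs and on a competition among exponentially many routes.

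Three observations make this possible.

1. *Neighboring edges can be compared.* The difference in bias between consecutive edges is governed by the nearly tied detours that leave or rejoin the route between them.
2. *A near tie gives an absolute reference.* At a tie, winner and loser are interchangeable, and the loser's noise can be estimated on average by integration by parts.
3. *A large curse forces near ties.* Up to logarithms, a stretch of $n$ edges with no near tie carries a bias of at most $\sigma n^{2/3}$.

We therefore compare each edge with the next few near ties along the route, and bound the bias directly where there are none.

**Contributions.** All results use the Gaussian model of Section 2.

- **G1** is a gate-free certificate, valid for all costs on every acyclic graph. Its margin is $\sigma L^{4/5}$ up to powers of $\log m$.
- **G2** shows that the same certificate has margin $\sigma\sqrt L$, up to logarithms, on locally reroutable networks. This is optimal on layered graphs.
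- **G3** gives lower bounds showing what the gate still buys, and that G2 fails under side constraints.

For general acyclic graphs we do not close the gap between the exponents $1/2$ and $4/5$.

## 2 Problem Setting and Assumptions

Let $G$ be a finite directed acyclic graph with $m$ edges, start $s$ and goal $g$. Parallel edges are allowed. A *route* is an $s$–$g$ path. Every vertex lies on a route, and every route has at most $L$ edges.

The costs $c_e$ are unknown and arbitrary. The planner sees independent readings $Y_e\sim N(c_e,\sigma^2)$ and knows $\sigma$. We rescale so that $\sigma=1$.

Write $v(S)=\sum_{e\in S}v_e$. The *winner* $\hat P=(x_0,\dots,x_k)$ minimizes $Y(P)$, and its edges are $e_i=(x_{i-1},x_i)$. Put $\zeta=c-Y$ and $\zeta_i=\zeta_{e_i}$. The *curse* is
$$\zeta(\hat P)=c(\hat P)-Y(\hat P).$$

Drift can be added as in [2]. If edge $e$ is read at a predetermined time $t_e$, take $c_e=c_e(t_e)$ and widen the interval by $\sum_{e\in\hat P}\rho_e(t-t_e)$, where $\rho_e$ bounds the drift rate.

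## 3 The Gate-Free Certificate

**Slacks.** Let $d(x)$ be the $Y$-distance from $x$ to $g$. An edge $f=(x,z_f)$ has *slack*
$$u_f=Y_f+d(z_f)-d(x)\ge0 .$$
Almost surely each $x\ne g$ has exactly one *tight* out-edge $e(x)$, with slack zero. Let $x^+$ be its head and $F(x)$ the set of other out-edges. The *chain* of $x$ is $x,x^+,x^{++},\dots,g$.

An edge outside $\hat P$ is an *exit* if its tail is on $\hat P$, and an *entry* if its head is. An edge may be both. Let $F^-(x_j)$ be the set of entries at $x_j$. Let $s_e$ be the reading of the best route through $e$, minus $Y(\hat P)$. For exits, $s_f=u_f$.

**Near ties.** For miscoverage $\alpha$, set $\Lambda=C+\ln(m/\alpha)$ and $h=1/\Lambda$, where $C$ is a large universal constant. An edge $f\in F(x)$ is a *near tie* if $u_f<h$. Let $n(x)$ count the near ties at $x$, with $n(g)=0$. An interval $J\subseteq\{1,\dots,k\}$ is *quiet* if $n(x_i)=0$ for all $i\in J$. A *quiet run* is a maximal quiet interval.

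**Loads.** Lemma A.1 supplies a signed kernel $K$ on $[0,h]$ that estimates a density at zero. Put
$$K_*=\max(1,\|K\|_\infty),\qquad \tau=\frac1{4K_*^2\Lambda^3},\qquad \kappa(x)=\tau\sum_{f\in F(x)}K(u_f).$$
Fix a horizon $\ell$. Let $a(x)=1$ if one of the first $\ell$ vertices of the chain of $x$ has a near tie, and $a(x)=0$ otherwise. Define the *load* by
$$W(g)=0,\qquad W(x)=(1-\kappa(x))W(x^+)+a(x).$$
Let $V_j=(1-\kappa(x_j))W(x_{j+1})$ for $j<k$, and $V_k=0$. Each unit of load stands for one edge whose bias is still to be estimated. It travels along the route toward the start, and each near tie accounts for a signed fraction of it.

**The estimate.** With $K_e=K(s_e)$ and $K'_e=K'(s_e)$, set
$$
\hat B_\ell=\sum_{j<k}\Bigg[\sum_{f\in F(x_j)}\Big(W(x_{j+1})K_f\big(1-\kappa(x_j)+\tau K_f\big)-\tau K_f'\big(W(x_{j+1})+W(z_f)\big)\Big)-V_j\sum_{b\in F^-(x_j)}K_b\Bigg],
$$
$$
R_\ell=\Lambda^C\Big(\sqrt{L\ell/\alpha}+\sum_{\text{quiet runs }J:\ |J|\ge\ell}|J|^{2/3}\Big).
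$$
Among powers of two $\ell\le L$, choose one minimizing $R_\ell$ and report
$$Y(\hat P)+\hat B_\ell\pm R_\ell .$$
This takes two shortest-path passes and one further pass over the graph for each $\ell$.

## 4 Theory

Appendix A contains the precise statements and their proofs. The notation $\tilde O$ hides a fixed power of $\Lambda$.

**G1 (validity and worst-case margin).** On every acyclic graph and for every cost vector, the interval covers $c(\hat P)$ with probability at least $1-\alpha$. Its margin is always $\tilde O(\sigma L^{4/5}/\sqrt\alpha)$.

**G2 (reroutable networks).** Suppose that paths with the same endpoints have equally many edges. Suppose also that every path of some fixed number of edges has an alternative costing at most $O(\sigma)$ more. Then the margin is $\tilde O(\sigma\sqrt{L/\alpha})$ with high probability. This covers the layered graphs of [2, T5], of any width at least two, when their costs lie in a window of length $\Theta(\sigma)$. On that class no valid bound improves on order $\sigma\sqrt{L/\ln m}$.

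**G3 (lower bounds).** For each $w\ge16$, there are chains of $w$-way parallel corridors on which any valid upper bound overshoots by $\Omega(\sigma\sqrt L(\ln w)^{1/4})$ with constant probability, unless it takes $\Omega(L/(\ln w)^{3/2})$ new readings. So the gate's $L$ readings are of the right order for a margin $O(\sigma\sqrt L)$. Moreover, on a graph covered by G2, restricting the admissible routes can force a gate-free overshoot of $\Omega(\sigma L^{2/3})$.

## 5 Related work

**Route certificates.** The question comes from Attri [2], whose Remark A.3 measures the selection bias and introduces the gate. That paper calibrates an unknown noise law. Our noise assumption is stronger, and our use of data is smaller.

**Inference on winners.** Conditioning on the selection gives exact intervals [10], which can have infinite expected length [9]. Hybrid intervals [1] repair this. The zoom correction [17] and a recent method [18] adapt to the number of plausible winners, which on a layered graph is exponential in $L$. The zoom interval contains the raw reading, so whenever it covers, it is at least as wide as the curse. Randomized methods [11, 15] obtain short intervals by selecting a different, noisier winner.

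**Debiasing the optimizer's curse.** The phenomenon was named in [13], and [8] gives an asymptotically unbiased correction. The closest results are the Stein correction of Gupta and Rusmevichientong [7] and the variance gradient correction of Gupta, Huang and Rusmevichientong [6]. With $m$ uncertain coefficients, [6] obtains errors of order $m^{2/3}$ or $m^{3/4}$, up to logarithms, for two classes of weakly coupled problems. Its general variance bound is useful only under a stability condition. G1 needs neither hypothesis, and depends on $m$ only through logarithms.

**Borrowed tools.** We use Stein's identity [14], its second-order form [3], log-concavity [5, 12] and Gaussian isoperimetry [4]. Expressing selection bias through densities at decision boundaries is known [7, 16], and higher-order kernels are standard. To our knowledge, the use of near ties as absolute references, the load construction and the quiet-run bound are new.

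| method | keeps the winner | new readings | margin or error, up to logarithms |
|---|---|---|---|
| per-edge bounds [2] | yes | none | $L$ |
| gated sum bound [2] | yes | $L$ | $\sqrt L$ |
| zoom correction [17] | yes | none | at least the curse |
| randomized selection [11, 15] | no | none | $\sqrt L$ |
| variance gradient correction [6] | yes | none | $m^{2/3}$ or $m^{3/4}$, if weakly coupled |
| this paper (acyclic, Gaussian) | yes | none | $L^{4/5}$; $\sqrt L$ if reroutable |

Table 1: Guarantees for the true cost of a selected route, in units of $\sigma$.

## 6 Limitations and Conclusion

The proofs need an acyclic graph and Gaussian noise of known common variance. They do not cover readings whose timing depends on earlier readings, as in CERT's sensing loop. The logarithmic factors are large and unoptimized, and we report no experiments. The interval concerns the chosen route's cost, and does not bound its distance from the true optimum.

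Within this model, the gate is unnecessary for a sublinear margin on any graph of size polynomial in $L$. On reroutable networks it saves only logarithmic factors. Whether that is true on every acyclic graph remains open.

## A Theory companion: statements and proofs

### A.1 Setting

We take $\sigma=1$ and write $\varphi,\Phi$ for the standard normal density and distribution function. Almost surely all shortest paths are unique. The constant $C$ is chosen last, so $\Lambda$ may be assumed large.

A quantity is *negligible* if it is $O(e^{-c_0\Lambda^2})$ for a universal $c_0>0$. Since $m\le e^\Lambda$, this survives multiplication by any fixed polynomial in $m$ and $\Lambda$. An event is *overwhelming* if its complement has negligible probability.

In Sections A.2–A.4, the variables in our moment estimates are bounded by polynomials in $m$, $\Lambda$ and $\max_e|\zeta_e|$. By Cauchy–Schwarz, an inequality that holds overwhelmingly may then be used inside an expectation at negligible additive cost. We omit such terms.

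For an edge $f=(x,z_f)$, put
$$\mu_f=c_f+d(z_f)-d(x)=\zeta_f+u_f,\qquad r_f=r(\mu_f),\qquad r(\mu)=\varphi(\mu)/\Phi(\mu).$$
The Mills bound $\varphi(t)\le(1+t)\Phi(-t)$ for $t\ge0$ gives
$$r_f\le1+|\zeta_f|,\qquad r(\mu)\le2(1+|\mu|)\Phi(-\mu).\tag{1}$$

### A.2 Slacks and near ties

**Lemma A.1 (kernel).** *Let $D=\lceil\Lambda^2\rceil$. There is a Lipschitz function $K$, supported on $[0,h]$ and zero at both endpoints, such that $\|K\|_\infty+\|K'\|_\infty=\tilde O(1)$ and $\int Kp=p(0)$ for every polynomial $p$ of degree below $D$.*

*Proof.* Work on $[0,1]$ with the norm $\|p\|_*^2=\int u(1-u)p(u)^2du$. Markov's polynomial inequality says $\|p'\|_\infty\le2D^2\|p\|_\infty$. Hence $|p|\ge\|p\|_\infty/2$ on an interval of length $1/(4D^2)$, and $\|p\|_\infty=O(D^2)\|p\|_*$.

Let $q$ represent evaluation at $0$ in this inner product. Then $\|q\|_*=O(D^2)$, $\|q\|_\infty=O(D^4)$ and $\|q'\|_\infty=O(D^6)$. Rescale $u(1-u)q(u)$ to $[0,h]$. ∎

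**Lemma A.2 (one slack).** *Let $u\sim N(\mu,1)$ be conditioned to be positive. Put $\zeta=\mu-u$ and $r=r(\mu)$.*

*(a) For Lipschitz $\psi$ of bounded support, $\mathbb E[\psi(u)\zeta+\psi'(u)]=-\psi(0)r$.*

*If $\mu\ge-\Lambda$, the following also hold up to negligible terms.*

*(b) $\mathbb P(u<h)$ and $\mathbb P(u<3h)$ are both $\Theta(hr)$. The lower bound needs no error term.*

*(c) $\mathbb EK(u)=r$ and $-\mathbb EK'(u)=\mu r$.*

*Proof.* Part (a) is integration by parts.

The density of $u$ is $re^{\mu u-u^2/2}$. On $[0,3h]$ this is $\Omega(r)$ if $\mu\ge-\Lambda$ and $O(r)$ if $\mu\le\Lambda$. If $\mu>\Lambda$, then $\mathbb P(u<3h)$ is negligible. This proves (b).

For (c), Fourier inversion gives $\|\varphi^{(j)}\|_\infty\le j!$. So on $[0,h]$, the function $\varphi(u-\mu)$ and its derivative lie within $(D+1)h^D$ of their Taylor polynomials of degree $D-1$. Their values at $0$ are $\varphi(\mu)$ and $\mu\varphi(\mu)$. Apply Lemma A.1, after an integration by parts in the case of $K'$, and divide by $\Phi(\mu)\ge e^{-\Lambda^2}$. The error is negligible because $h^D\le e^{-\Lambda^2\ln\Lambda}$. ∎

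The *bundle* at $x$ is the vector of slacks of its out-edges.

**Lemma A.3 (two product laws).**

*(i) Given the function $d$, the bundles are independent. At each vertex, an out-edge $e$ is tight with probability proportional to $r_e$. Given the tight edge, the other slacks are independent $N(\mu_f,1)$ variables conditioned to be positive.*

*(ii) Given $\hat P$ and the readings of all non-exits, $d$ is determined and the exit slacks are independent with these same laws.*

*Proof.* (i) Fix the tight edges. The equations $Y_f=u_f+d(x)-d(z_f)$ express $Y$ linearly, with determinant $\pm1$, in terms of $(d(x))_{x\ne g}$ and the positive slacks. The density $\prod_f\varphi(u_f-\mu_f)$ factors over vertices. At one vertex, the choice of $e$ has weight $\varphi(\mu_e)\prod_{f\ne e}\Phi(\mu_f)$, which is proportional to $r_e$.

(ii) Fix a route $P$, and let $d_P$ be the distance to $g$ after deleting its exits. For an exit $f=(x,z_f)$ put $\theta_f=d_P(x)-d_P(z_f)$. By Bellman's equations, up to a null set,
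$$\hat P=P\iff Y_f>\theta_f\ \text{ for every exit }f\text{ of }P,\tag{2}$$
and then $d=d_P$. The thresholds $\theta_f$ involve no exit readings. ∎

Reversing all edges gives the same statements for entries and their slacks $s_b$. We write $r_b^-$ for the reversed version of $r_f$.

Let $N^+(x)$ count the $f\in F(x)$ with $u_f<3h$. Let $N^-(x_j)$ count the entries at $x_j$ with $s_b<3h$.

**Lemma A.4 (counting and exchanging near ties).**

*(i) Overwhelmingly, $|\zeta_f|\le\Lambda$ and $\mu_f\ge-\Lambda$ for all $f$, and all counts $N^\pm$ are at most $\Lambda^3$.*

*(ii) Let $\Psi(z)\ge0$ be bounded by a polynomial in $m$ and $\Lambda$, and be determined by $d$ and the bundles at $z$ and its descendants. Then for each $x\ne g$,*
$$\mathbb E\Big[1_{x\in\hat P}\sum_{f\in F(x):\,u_f<h}\Psi(z_f)\Big]\le O(1)\,\mathbb E\big[1_{x\in\hat P}\,n(x)\Psi(x^+)\big].$$

*Proof.* (i) The first two claims follow from Gaussian tails and $\mu_f\ge\zeta_f$.

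Given the distances at the successors of $x$, the product $\prod_f\Phi(\mu_f)$ over its out-edges is the survival function of $d(x)$ evaluated at $d(x)$. It is therefore uniform on $(0,1)$. So overwhelmingly $\sum_f\Phi(-\mu_f)\le\Lambda^2$. Edges with $\mu_f>\Lambda$ have negligible $r_f$, so (1) gives $\sum_fr_f=O(\Lambda^3)$.

Given $d$ and the tight edges, $N^+(x)$ is then a sum of independent indicators with total mean $O(\Lambda^2)$. Chernoff's bound gives the claim. Reverse the edges for $N^-$.

(ii) Condition on $d$ and all bundles other than that at $x$. This determines $1_{x\in\hat P}$ and every $\Psi(z_f)$. Let $p_f$ be the probability that a non-tight $f$ has $u_f<h$, and let $S=\sum_er_e$. The two conditional expectations are
$$S^{-1}\sum_{e\ne f}r_ep_f\Psi(z_f)\qquad\text{and}\qquad S^{-1}\sum_{e\ne f}r_fp_e\Psi(z_f).$$
Compare them term by term using Lemma A.2(b). ∎

### A.3 The load stays small

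If the chain of $z$ is $z_0=z,z_1,\dots$, define
$$\omega(z,z_q)=\exp\Big(1-\tau\sum_{l<q}n(z_l)\Big).$$
Put $\omega(z,y)=0$ when $y$ is not on that chain.

**Lemma A.5 (load).** *Overwhelmingly, $|\kappa(x)|\le1/4$ and $0\le W(x)\le W_*:=6\ell/\tau$ at every vertex, and*
$$\sum_{j<k}n(x_j)\,\omega(x_{j+1},y)=\tilde O(1)\ \text{ for every }y,\qquad \sum_{j<k}n(x_j)W(x_{j+1})=\tilde O(L).\tag{3}$$
*Moreover, if the bundle at $y$ is resampled given $d$, then overwhelmingly each $W(z)$ changes by at most $2W_*\,\omega(z,y)$.*

*Proof.* The bound on $\kappa$ follows from Lemma A.4(i).

Condition on the tight edges and on $d$, with all $\mu_f\ge-\Lambda$. For a non-tight edge put $T_f=K(u_f)-1_{u_f<h}$, and let $p_f$ be as above. These variables are independent and $|T_f|\le2K_*1_{u_f<h}$. By Lemma A.2, $\mathbb ET_f\ge p_f$ up to a negligible term. For $\lambda=1/(4K_*^2)$ we therefore have, up to a negligible term,
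$$\mathbb Ee^{-\lambda T_f}\le1-\lambda p_f+4\lambda^2K_*^2p_f=1 .$$
Apply Markov's inequality and a union bound over the segments of all chains. Overwhelmingly $\sum T_f\ge-\Lambda^2/\lambda$ on each segment. Since $\tau=\lambda/\Lambda^3$, this gives
$$0\le\prod_{l<q}(1-\kappa(z_l))\le\omega(z,z_q).$$

Unrolling the recursion,
$$W(z)=\sum_qa(z_q)\prod_{l<q}(1-\kappa(z_l)).\tag{4}$$
The indices $q$ sharing a value of $\sum_{l<q}n(z_l)$ form an interval in which only the last vertex can have a near tie. At most $\ell$ of them have $a(z_q)=1$. Thus $W(z)\le e\ell/(1-e^{-\tau})\le W_*$.

Since $\tau n(x)\le1$, the first sum in (3) is at most $e^2\sum_{t\ge1}e^{-\tau t}=\tilde O(1)$. Summing it over $y\in\hat P$ and using (4) gives the second.

Finally, resampling preserves the law, so these bounds hold overwhelmingly in both configurations. If $y$ is not on the chain of $z$, then $W(z)$ does not change. If $y=z_q$, the terms of (4) from $q$ onward total between $0$ and $W_*\omega(z,y)$ in both configurations. An earlier term changes only if its vertex is within $\ell$ steps of $y$ with no near tie in between. There are at most $\ell$ such terms, each at most $\omega(z,y)$. ∎

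### A.4 Estimating the curse close to near ties

**Proposition A.6.** *On an overwhelming event, $\sum_{i=1}^ka(x_i)\zeta_i-\hat B_\ell$ equals a random variable with second moment $\tilde O(L\ell)$.*

*Proof.* After running the recursion, truncate each $W(x)$ to $[0,W_*]$, and define $V_j$ from the truncated values. Overwhelmingly this changes nothing. The value $W(z)$ still depends only on the bundles along the chain of $z$.

Fix a $C^1$ cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2h]$ and $0$ on $[3h,\infty)$, with $|\chi'|\le2/h$. Put $X_e=\chi(s_e)\zeta_e+\chi'(s_e)$. With $\zeta_0=0$, put
$$\Gamma_j=\zeta_{j+1}-\zeta_j+\sum_{f\in F(x_j)}X_f-\sum_{b\in F^-(x_j)}X_b .$$
The recursion gives, overwhelmingly,
$$a(x_i)=\kappa(x_{i-1})W(x_i)+V_{i-1}-V_i.\tag{5}$$
Multiply by $\zeta_i$, sum by parts, and use $K_fX_f=K_f\zeta_f$. The error becomes $E_1+E_2-E_3+E_4$, where
$$E_1=\sum_{j<k}V_j\Gamma_j,\qquad E_2=\sum_{j<k}V_j\sum_{b\in F^-(x_j)}(X_b+K_b),$$
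$$E_3=\sum_{j<k}W(x_{j+1})\sum_{f\in F(x_j)}\Big[(X_f+K_f)\big(1-\kappa(x_j)+\tau K_f\big)-\tau\big(K_f\zeta_f+K_f'\big)\Big],$$
$$E_4=\sum_{j<k}\Delta(x_j),\qquad \Delta(x)=\kappa(x)\,\zeta_{e(x)}W(x^+)+\tau\sum_{f\in F(x)}K'(u_f)W(z_f).$$

Under the conditioning of Lemma A.3(ii), $W(x_{j+1})$ depends only on later exits. So Lemma A.2(b), (3) and (5) give
$$\mathbb E\sum_{j<k}N^+(x_j)W(x_{j+1})=\tilde O(L),\qquad \mathbb E\sum_i|V_{i-1}-V_i|=\tilde O(L).\tag{6}$$
Also $0\le V_j\le2W(x_{j+1})=\tilde O(\ell)$ overwhelmingly.

*Step 1: a perturbation that preserves all near ties.* For a bounded Lipschitz vector field $\xi(Y)$, Stein's identities [14, 3] state that $\langle\zeta,\xi\rangle+\operatorname{div}\xi$ has mean zero and second moment
$$\mathbb E\big[|\xi|^2+\operatorname{tr}\big((\nabla\xi)^2\big)\big].$$

Set $M_{x_j}=V_j$, and $M_x=0$ off the winner. Then $M$ is a function of $\hat P$ and the values $\min(s_f,h)$. Define it on ties by a fixed ordering of the routes. Let $M^\epsilon$ be its mollification at a sufficiently small radius $\epsilon$, and put
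$$\xi_e=\chi(s_e)\,(M^\epsilon_x-M^\epsilon_z)\qquad\text{for }e=(x,z).$$

Call a route *close* if its reading is at most $Y(\hat P)+2h$. Let $\mathcal V(Y)$ be the space of vectors that have the same sum on all close routes. Near $Y$, a small translation in $\mathcal V(Y)$ changes neither the winner nor any $\min(s_f,h)$. Hence the derivatives of $M^\epsilon$ at $Y$ vanish along $\mathcal V(Y)$.

Write $\nabla\xi=A_1+A_2$, where $A_1$ differentiates $M^\epsilon$ and $A_2$ differentiates $\chi$. We have just shown that $A_1$ annihilates $\mathcal V(Y)$. Its range lies in $\mathcal V(Y)$, because $\chi=1$ along close routes and potential differences telescope. The range of $A_2$ also lies in $\mathcal V(Y)$, because $\chi'=0$ along close routes. Thus $A_1^2=A_1A_2=0$, which gives
$$\operatorname{div}\xi=\operatorname{tr}A_2,\qquad \operatorname{tr}\big((\nabla\xi)^2\big)=\operatorname{tr}(A_2^2).$$
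No derivative of $M^\epsilon$ remains, so we may let $\epsilon\to0$ by dominated convergence. The Stein expression becomes $\sum_{e=(x,z)}X_e(M_x-M_z)=E_1$.

In the limit $(A_2)_{ef}=\nu_e\,\partial s_e/\partial Y_f$, where $\nu_e=\chi'(s_e)(M_x-M_z)$ vanishes unless $e$ is an exit or an entry. For $f\notin\hat P$, the derivative $\partial s_e/\partial Y_f$ indicates whether $f$ lies on the best route through $e$. That route makes a single detour from $\hat P$, so it contains at most two edges that are exits or entries. Therefore $\operatorname{tr}(A_2^2)\le2\sum_e\nu_e^2$. We conclude that $\mathbb EE_1=0$ and
$$\mathbb EE_1^2\le\tilde O(1)\,\mathbb E\Big[\sum_i(V_{i-1}-V_i)^2+\sum_{j<k}V_j^2\big(N^+(x_j)+N^-(x_j)\big)\Big].\tag{7}$$

*Step 2: the load at entries.* Condition on $\hat P$ and the readings of all non-entries. By acyclicity, $V_j$ then depends only on entries at later vertices. The reversed Lemma A.3(ii) and Lemma A.2(a) give
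$$\mathbb E\sum_jV_j\sum_{b\in F^-(x_j)}X_b=-\mathbb E\sum_jV_j\sum_{b\in F^-(x_j)}r_b^-.$$
Since $\mathbb EE_1=0$, the left side also equals
$$\mathbb E\sum_i(V_{i-1}-V_i)\zeta_i+\mathbb E\sum_jV_j\sum_{f\in F(x_j)}X_f,$$
which has absolute value $\tilde O(L)$ by (6). As $V_j\ge0$ overwhelmingly, Lemma A.2(b) yields
$$\mathbb E\sum_j|V_j|\,N^-(x_j)=\tilde O(L).\tag{8}$$
Now (6), (7) and (8) give $\mathbb EE_1^2=\tilde O(L\ell)$.

*Step 3: two martingales.* Under the same conditioning, reveal the entries from the goal backward. By Lemma A.2(a) and (c), each summand of $E_2$ has negligible conditional mean. Its size is $\tilde O(1)|V_j|N^-(x_j)$, which is $\tilde O(\ell)$. So (8) gives $\mathbb EE_2^2=\tilde O(L\ell)$.

For $E_3$, condition as in Lemma A.3(ii) and reveal the exits backward. The factor $1-\kappa(x_j)+\tau K_f$ does not involve $u_f$. The variable $X_f+K_f$ has negligible mean, and $K_f\zeta_f+K'_f$ has mean zero. Each summand has size $\tilde O(1)N^+(x_j)W(x_{j+1})$. So (6) gives $\mathbb EE_3^2=\tilde O(L\ell)$.

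*Step 4: exchanging winner and loser.* Condition on $d$ and on all bundles except that at $x$. A tight edge has $\zeta_e=\mu_e$. By Lemmas A.3(i) and A.2(c), up to an error negligible in mean square, the conditional mean of $\Delta(x)$ is
$$\frac{\tau}{\sum_er_e}\sum_{e\ne f}r_er_f\big(\mu_eW(z_e)-\mu_fW(z_f)\big)=0.$$
The same holds for $Z_x=1_{x\in\hat P}\Delta(x)$, since the indicator does not depend on the bundle at $x$.

Put
$$H_x=\sum_{f\in F(x):\,u_f<h}\big(W(x^+)+W(z_f)\big).$$
Overwhelmingly $|\Delta(x)|\le\tilde O(1)H_x$ and $H_x=\tilde O(\ell)$. Lemma A.4(ii) and (3) give
$$\mathbb E\sum_{x\in\hat P}H_x=\tilde O(L).\tag{9}$$
Hence $\sum_x\mathbb EZ_x^2=\tilde O(L\ell)$.

Now let $x$ precede $y$ in a topological order. Let $Z_x'$ be $Z_x$ computed after resampling the bundle at $y$. By the centering above, $\mathbb E[Z_x'Z_y]$ is negligible. The last claim of Lemma A.5 bounds $Z_x-Z_x'$, so
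$$|\mathbb EZ_xZ_y|\le\tilde O(\ell)\,\mathbb E\Big[1_{x\in\hat P}\sum_{f\in F(x):\,u_f<h}\big(\omega(x^+,y)+\omega(z_f,y)\big)H_y\Big].$$
Apply Lemma A.4(ii) with $\Psi(z)=\omega(z,y)H_y$. The right side is at most
$$\tilde O(\ell)\,\mathbb E\big[1_{x\in\hat P}\,n(x)\,\omega(x^+,y)H_y\big].$$
This integrand vanishes unless $y\in\hat P$. Sum over $x$ using (3), then over $y$ using (9). This gives $\mathbb EE_4^2=\tilde O(L\ell)$ and completes the proof. ∎

### A.5 Quiet intervals carry little curse

Write $\zeta(J)=\sum_{i\in J}\zeta_i$.

**Proposition A.7.** *Overwhelmingly, every quiet interval $J$ satisfies $|\zeta(J)|=\tilde O(|J|^{2/3})$.*

*Proof.* Write $\mathbb P_P$ and $\mathbb E_P$ for conditioning on $\hat P=P$. In (2), $d_P(x)$ is linear in $Y$ for $x\in P$, and $d_P(z_f)$ is concave. So $\theta_f$ is convex, and $\mathbb P_P$ is a Gaussian restricted to a convex set $\mathcal C$.

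By Brascamp–Lieb [5], $\langle v,\zeta\rangle$ has variance at most $|v|^2$ under $\mathbb P_P$. The same holds under every exponential tilt, so $\langle v,\zeta\rangle$ is sub-Gaussian about its mean with that variance.

For an exit $f$, let $I_f$ be the interval of indices of the route edges bypassed by taking $f$ and then its chain. Put $\beta_i=\sum_{f:\,i\in I_f}r_f$. Almost everywhere $\partial\theta_f/\partial Y_{e_i}=1_{i\in I_f}$. After the exits are integrated out, the density is proportional to
$$\prod_{e\text{ not an exit}}\varphi(\zeta_e)\prod_{f\text{ an exit}}\Phi(c_f-\theta_f).$$
Its logarithmic derivative in $Y_{e_i}$ is $\zeta_i-\beta_i$. Therefore
$$\mathbb E_P\zeta_i=\mathbb E_P\beta_i\ge0.\tag{10}$$

*Step 1: quiet intervals have a low expected tie rate.* Put $t(J)=\mathbb E_P\sum_{i\in J}\sum_{f\in F(x_i)}r_f$. Let $S(u)$ be the $\mathbb P_P$-probability that all these exits have slack at least $u$.

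The slacks $Y_f-\theta_f$ are concave, and marginals of log-concave functions are log-concave [12]. So $S$ is log-concave. We have $S(0)=1$, and Lemma A.3(ii) with Fatou's lemma bounds its right derivative at $0$ by $-t(J)$. Hence $S(h)\le e^{-ht(J)}$. A union bound shows that overwhelmingly every quiet $J$ has $t(J)\le\Lambda^3$.

*Step 2: a path that wins with room to spare has little curse.* Fix vertices $x,x'$ and $\delta>0$. Consider the event that the shortest $x$–$x'$ path $\gamma$ remains uniquely shortest when $\delta$ is added to each of its readings.

On this event the map $Y\mapsto Y+\delta1_\gamma$ is injective and preserves volume. It multiplies the Gaussian density by $\exp(\delta\zeta(\gamma)-\delta^2|\gamma|/2)$. That factor therefore has integral at most $1$ over the event. By Markov's inequality, outside probability $e^{-\Lambda^2}$ the event implies
$$\zeta(\gamma)\le\delta|\gamma|/2+\Lambda^2/\delta.\tag{11}$$

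Let $\mathcal E$ be the overwhelming event that $\max_e|\zeta_e|\le\Lambda$ and that this implication holds for all $x,x'$ and all $\delta=2^{-q}$ with integer $0\le q\le\Lambda^2$. Call $P$ *typical* if $\mathbb P_P(\mathcal E)\ge0.9$. By Markov's inequality, $\hat P$ is overwhelmingly typical. For typical $P$, Chebyshev's inequality gives $\mathbb E_P\zeta_i\le\Lambda+2$.

*Step 3: a low tie rate leaves room to spare.* Fix a typical $P$ and an interval $J$ with $t(J)\le\Lambda^3$. An exit whose interval $I_f$ meets $J$ either leaves from some $x_i$ with $i\in J$, or bypasses the first edge of $J$. By (10), the expected total of $r_f$ over such exits is $\tilde O(1)$.

Cut $J$ into consecutive windows $T_1,\dots,T_p$ of length $b=\lceil|J|^{2/3}\rceil$ and a shorter remainder. For $l<p$, put
$$v=1_{T_{l+1}}-1_{T_l},\qquad \lambda_l=\mathbb E_P\sum_{f:\,v(I_f)\ne0}r_f .$$
If $v(I_f)\ne0$, then $I_f$ has an endpoint in $T_l\cup T_{l+1}$. This happens for at most four values of $l$, so $\sum_l\lambda_l=\tilde O(1)$.

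Translating $\mathbb P_P$ by $\epsilon v$ changes it in total variation by at most
$$\epsilon\,\mathbb E_P|\langle\zeta,v\rangle|+\epsilon^2|v|^2/2+\mathbb P_P(Y-\epsilon v\notin\mathcal C).$$
The variance bound and (10) give $\mathbb E_P|\langle\zeta,v\rangle|\le\sqrt{2b}+b\lambda_l$.

Leaving $\mathcal C$ requires $u_f\le\theta_f(Y-\epsilon v)-\theta_f(Y)$ for some exit $f$. The conditional density of $u_f$ equals $r_f$ at zero and is bounded by $1+r_f$. By dominated convergence, the last probability is at most $\epsilon b\lambda_l+o(\epsilon)$.

Composing many small translations, we find that translation by $\delta v$ costs at most $\delta Q_l$ in total variation, where $Q_l=\sqrt{2b}+2b\lambda_l$. Choose a power of two $\delta\in\big(1/(4Q_l),1/(2Q_l)\big]$. It belongs to the range used in $\mathcal E$.

Under the translated law, the window $T_l$ almost surely remains uniquely shortest between its endpoints when its readings are raised by $\delta$. Indeed, raising them undoes the translation there, and no path between those endpoints uses $T_{l+1}$. So under $\mathbb P_P$ this event has probability at least $1/2$.

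The event therefore intersects both $\mathcal E$ and $\{\zeta(T_l)\ge\mathbb E_P\zeta(T_l)-2\sqrt b\}$, whose complements have probabilities at most $0.1$ and $0.25$. At a point of the intersection, (11) gives
$$\mathbb E_P\zeta(T_l)=\tilde O(\sqrt b+b\lambda_l).$$
The last window and the remainder contribute at most $2b(\Lambda+2)$. Summing,
$$0\le\mathbb E_P\zeta(J)\le\tilde O\big(|J|/\sqrt b+b\big)=\tilde O(|J|^{2/3}).$$

Finally, sub-Gaussian concentration gives $|\zeta(J)-\mathbb E_P\zeta(J)|\le\Lambda\sqrt{|J|}$ for all intervals, overwhelmingly. Together with Step 1, this proves the claim. ∎

### A.6 The certificate (G1, G2)

**Theorem A.1 (G1).** *There is a universal $C$ such that the following holds in the model of Section 2, for every acyclic graph, every $c$ and every $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all powers of two $\ell\le L$,*
$$|c(\hat P)-Y(\hat P)-\hat B_\ell|\le R_\ell .$$
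*Moreover, $\min_\ell R_\ell\le3\Lambda^CL^{4/5}/\sqrt\alpha$ always.*

*Proof.* Split the curse into $\sum_ia(x_i)\zeta_i$ and the rest. Proposition A.6 and Chebyshev's inequality bound the error on the first part by $\tilde O(\sqrt{L\ell/\alpha})$, for all $O(\Lambda)$ horizons together, outside probability $\alpha/2$ plus a negligible term.

The indices with $a(x_i)=0$ form one interval in each quiet run of length at least $\ell$, together with the final quiet run. Proposition A.7 bounds their contributions. If the final run is shorter than $\ell$, it contributes $\tilde O(\ell^{2/3})$, which is $\tilde O(\sqrt{L\ell})$. For large $C$, the negligible probabilities total at most $\alpha/2$ and $\Lambda^C$ dominates the hidden factors.

The sum in $R_\ell$ is at most $L\ell^{-1/3}$. Taking $L^{3/5}/2<\ell\le L^{3/5}$ gives the last claim. ∎

Call $(G,c)$ *$(r_0,\delta_0)$-reroutable* if two conditions hold:

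- Paths with the same endpoints have equally many edges.
- Every $r_0$-edge path has a different path with the same endpoints whose true cost is larger by at most $\delta_0$.

A complete layered graph of width at least two, with costs in a window of length $\delta_0$, is $(2,2\delta_0)$-reroutable.

**Theorem A.2 (G2).** *Fix $r_0$ and $\delta_0>0$. Constants below may depend on them.*

*(i) If $(G,c)$ is $(r_0,\delta_0)$-reroutable, then overwhelmingly $\min_\ell R_\ell=\tilde O(\sqrt{L/\alpha})$.*

*(ii) On a complete layered graph of width at least two with $L$-edge routes, suppose $\mathbb P_c(\mathrm{UB}(Y)\ge c(\hat P))\ge0.9$ whenever all costs lie in a given window of length $\delta_0$. Then for some such $c$, the overshoot $\mathrm{UB}-c(\hat P)$ is $\Omega(\sqrt{L/\ln m})$ with probability at least $0.4$.*

*Proof.* (i) Take two vertices joined by $n$-edge paths, and a truly shortest path $\gamma^*$ between them. Cut it into $\lfloor n/r_0\rfloor$ pieces and a remainder. Fix an alternative for each piece, and use it whenever its reading is lower.

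Each option saves at least $\eta=\mathbb E(N(0,1)-\delta_0)_+>0$ in expectation. The reading of the resulting path is a $\sqrt n$-Lipschitz function of $Y$. By Gaussian concentration, overwhelmingly, for every pair of vertices the empirically shortest path $\gamma$ satisfies
$$\zeta(\gamma)\ge c(\gamma^*)-Y(\gamma)\ge\eta\lfloor n/r_0\rfloor-\Lambda\sqrt n .$$
Comparison with Proposition A.7 shows that every quiet run has length $\tilde O(1)$. Choose $\ell$ just above this length. If no such $\ell\le L$ exists, then $L=\tilde O(1)$ and Theorem A.1 suffices.

(ii) Draw the costs independently from a Gaussian centered in the window. Choose its standard deviation $\varsigma\le1$ of order $1/\sqrt{\ln m}$, so that all costs lie in the window with probability at least $0.99$.

Given $Y$, the cost $c(\hat P)$ is Gaussian with standard deviation at least $x=\varsigma\sqrt{L/2}$. So the overshoot lies in $[0,x]$ with probability at most $0.4$. With probability at least $0.89$, the costs lie in the window and the overshoot is nonnegative. Subtracting, and averaging over $c$, gives the claim. ∎

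### A.7 Lower bounds (G3)

A *block* is a family of $N\ge16$ sets, each of size $b$, such that $|S\setminus S'|\ge b/4$ for distinct members. We also require that the permutations of the ground set preserving the family act transitively on it.

Take $q=\lceil300\sqrt{\ln(2N)}\,\rceil$ disjoint copies of a block. A feasible set chooses one member from each copy, so it has $L=qb$ elements. Each element is read once with standard Gaussian noise. The winner $\hat S$ is the feasible set with the least reading.

**Theorem A.3 (G3).** *Suppose a procedure sees $Y$, takes at most $b/(1600\ln(2N))$ further readings adaptively, and outputs $\mathrm{UB}$. Suppose $\mathbb P_c(\mathrm{UB}\ge c(\hat S))\ge0.9$ for all positive $c$. Then for some positive $c$,*
$$\mathbb P_c\Big(\mathrm{UB}-c(\hat S)\ge\tfrac14\sqrt{b\ln(N/4)}\Big)\ge\tfrac1{12}.$$
*This $c$ can be taken in a window of length $4\sqrt{\ln(2N)/b}$.*

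*Proof.* Start from equal large costs. In each block choose a member $S^*$ uniformly and lower the cost of its elements by $\mu$. By continuity, choose $\mu$ so that $S^*$ wins its block with probability exactly $1/2$. By transitivity this probability does not depend on $S^*$.

Put $A=\mu\sqrt b$. A union bound gives $1/2\le Ne^{-A^2/16}$. Fano's inequality gives $\frac12\ln N-\ln2\le A^2/2$. Thus
$$1<\sqrt{\ln(N/4)}\le A\le4\sqrt{\ln(2N)}.$$

Given $Y$, draw an independent posterior copy $S'$ of $S^*$ in each block, and let $c'$ be the resulting costs. The posterior weights are proportional to $e^{-\mu Y(S)}$.

Consider one block. The noise vectors for which $S^*$ loses have Gaussian measure $1/2$. By Gaussian isoperimetry [4], their $t$-neighborhood has measure at least $\Phi(t)$. Take $t=1/A$. With probability at least $1/(4A)$, the set $S^*$ then wins while some rival trails it by at most $\sqrt{2b}/A$.

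That rival has at least $e^{-\sqrt2}$ times the posterior weight of $S^*$. So $S'\ne S^*$ with conditional probability at least $1/6$.

Let $D_j$ be the $c'$-cost minus the $c$-cost of the winner of block $j$, and put $x=\mu b/4=A\sqrt b/4$. We have shown that $\mathbb P(D_j\ge x)\ge1/(24A)$. The $D_j$ are independent and symmetric, and $q\ge72A$. Lévy's inequality for symmetric summands gives
$$\mathbb P\big(c'(\hat S)-c(\hat S)\ge x\big)\ge\tfrac14\,\mathbb P\big(\max_j|D_j|\ge x\big)\ge\tfrac14(1-e^{-3})>0.237 .$$

The pairs $(c',Y)$ and $(c,Y)$ have the same law. So if the further readings were generated from $c'$, we would have $\mathrm{UB}\ge c'(\hat S)$ with probability at least $0.9$.

Given $(Y,c,c')$, generating those readings from $c$ instead costs relative entropy at most $\mu^2/2$ per reading, and at most $1/200$ in total. By Pinsker's inequality, the probability remains at least $0.85$.

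Both events hold with probability at least $0.237-0.15>1/12$, and then $\mathrm{UB}-c(\hat S)\ge x$. Averaging over $c$ completes the proof. ∎

**Corollary A.4 (the cost of the gate).** *For each $w\ge16$ there are acyclic graphs with arbitrarily long $L$-edge routes and $wL$ edges, on which the following holds. Every upper bound valid at level $0.9$ that uses at most $c_1L/(\ln w)^{3/2}$ new readings overshoots by $c_1\sqrt L(\ln w)^{1/4}$, with probability at least $1/12$, for some costs. Here $c_1>0$ is universal.*

*Proof.* Let a block consist of $w$ parallel corridors of $b$ edges each, and join the blocks in series. Apply Theorem A.3 with $N=w$ and $b=\Theta(L/\sqrt{\ln w})$. ∎

**Corollary A.5 (side constraints).** *For infinitely many $L$, the chain of $L$ pairs of parallel edges has a subfamily of routes with the following property. Every upper bound on the cost of its winner that is valid at level $0.9$ and uses no new readings overshoots by $\Omega(L^{2/3})$, with probability at least $1/12$, for some costs in a window of length $5$.*

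*Proof.* For large $b$, the Gilbert–Varshamov bound gives a binary linear code of length $b$, distance at least $b/4$ and size $2^{b/6}\le N\le2^b$. A codeword selects one edge from each of $b$ pairs, and linearity gives transitivity. Theorem A.3 applies with $L=\Theta(b^{3/2})$ and overshoot $\Omega(b)$. The window has length at most $4\sqrt{2\ln2}<5$. ∎

Without the side constraints, the same graph and costs are $(1,5)$-reroutable, and Theorem A.2 gives a margin of $\tilde O(\sqrt L)$ at fixed confidence.
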